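# A SHORT CONVERGENCE PROOF FOR THE INEXACT LEVENBERG-MARQUARDT METHOD WITH LSQR STEPS

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the two convergence theorems of Wright and Holt for minimising $\|f(x)\|^2$ by inexact Levenberg-Marquardt steps, computed by LSQR in exact arithmetic. Suppose that $f$ is $C^2$ near the closed initial level set, and that its Jacobian and the Hessian of $\|f\|^2$ are bounded on that set. Then every limit point of the iterates is stationary. The rate is quadratic if the iterates converge to a zero of $f$ at which the Jacobian has full column rank, and the forcing terms are at most of the order of the gradient.

An example shows that the global theorem fails if LSQR steps are replaced by arbitrary vectors passing the same stopping test.

## 1. Introduction

In a large sparse least squares problem, an exact step of the method of Levenberg [8] and Marquardt [9] can be expensive. Wright and Holt [16] proposed to stop the iterative solver LSQR [12] as soon as its relative residual falls below a forcing term. Their main results are global convergence (their Theorem 5) and quadratic convergence to a full-rank zero under a suitable forcing sequence (their Theorem 11). The first is reached through four lemmas and an argument of Osborne [11]. The second takes three more lemmas and results of Steihaug [14] and of Dembo and Steihaug [5].

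The usual modern argument compares the step with the Cauchy step. The closest instances are those of Bergou, Gratton and Vicente [2] and of Bergou, Diouane and Kungurtsev [1]. In [1], Cauchy decrease and estimates of the step show that heavily damped steps are accepted (Lemmas 2.1 and 3.1). A separate chain of estimates shows that steps near a zero are accepted (Lemmas 4.1–4.3). That paper has a different damping rule and does not assume full rank. Rahbarnia, Monnet and Orban [13] combine Cauchy decrease with a safeguard on the step length. Symoens, Rahimi and Ahookhosh [15] use a different stopping test, with a tolerance proportional to the damping.

The proof below rests on the fact that the reduction predicted for an LSQR step $y$ is exactly $y^TAy$, where $A$ is the matrix of the subproblem. The acceptance test is then a comparison of two quadratic forms at $y$, and the accuracy of the step drops out of it. This one comparison settles both acceptance questions. No Cauchy step, eigenvalue condition or limit of large damping is needed, and no convergence theorem for nonlinear iterations is quoted. The global proof also needs no bound on the step length.

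The ingredients are classical, and the contribution is the shorter route. The formula for the predicted reduction is the orthogonality property of conjugate gradients [7]; Cartis, Gould and Toint [3] use its analogue for cubic models. A Taylor formula for the acceptance ratio appears in [16, (4.2)], with residual terms that in fact vanish for LSQR. The view of a damped model as a majorant underlies the method of Marumo, Okuno and Takeda [10]. The summation in Theorem 2 and the error recursion in Theorem 4 are standard (see [1, 4, 6]).

Section 2 describes the algorithm and derives two identities. Global convergence is proved in Section 3 and the local rate in Section 4. These three sections contain the whole proof. Section 5 treats other linear solvers and gives the counterexample.

## 2. Outline of the algorithm

### 2.1 The problem and the assumptions

Let $f:\mathbb R^n\to\mathbb R^m$ have Jacobian $J$, and put

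$$F=\|f\|^2,\qquad h=J^Tf=\tfrac12\nabla F,\qquad H=\tfrac12\nabla^2F=J^TJ+\sum_{l=1}^m f_l\nabla^2f_l .$$

Norms are Euclidean. We use the assumptions of [16, Section 3], in the following explicit form. The set $S=\{x:F(x)\le F(x_0)\}$ is closed, $f$ is $C^2$ on an open set $U\supset S$, and

$$\|J\|\le M,\qquad \|H\|\le L\qquad\text{on } S.$$

The set $S$ need not be convex or bounded.

At a point $x$, with damping parameter $\lambda\ge0$, write $A=J^TJ+\lambda^2I$. The model of $F(x+y)$ is the convex quadratic

$$q(y)=\|f+Jy\|^2+\lambda^2\|y\|^2=F(x)+2h^Ty+y^TAy .$$

The predicted reduction and the acceptance ratio of a step $y$ are

$$p=F(x)-q(y),\qquad \rho=\frac{F(x)-F(x+y)}{p}.$$

### 2.2 The method of Wright and Holt

Fix $0<\pi_1<\pi_2<1$, $D<1<E$, $\lambda_{\min}>0$ and $0\le\bar\eta<1$. Begin at $x_0$ with $\lambda=0$. Stop if $x_k$ is stationary, and otherwise do the following at $x=x_k$.

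1. Pick a forcing term $\eta_k\in[0,\bar\eta]$.
2. Run LSQR from zero until its iterate $y$, called a *trial step*, satisfies
$$\|t\|\le\eta_k\|h\|,\qquad t=Ay+h. \tag{2.1}$$
3. If $\rho<\pi_1$, replace $\lambda$ by $E\lambda$ (by $\lambda_{\min}$ if $\lambda=0$) and return to 2.
4. Record $y_k=y$, $\lambda_k=\lambda$, $\rho_k=\rho$, and put $x_{k+1}=x_k+y_k$. If $\rho>\pi_2$, replace $\lambda$ by $D\lambda$. If now $\lambda<\lambda_{\min}$, replace it by $0$.

We need only the defining property of LSQR [12]. In exact arithmetic its $j$th iterate minimises $q$ over $\operatorname{span}\{h,Ah,\dots,A^{j-1}h\}$, and after finitely many iterations $Ay=-h$. In particular, step 2 terminates.

### 2.3 Two identities

Let $y$ be a trial step at a nonstationary point $x\in S$. By (2.1) and the triangle inequality,

$$0<(1-\bar\eta)\|h\|\le\|Ay\|\le2\|h\|. \tag{2.2}$$

As $y$ minimises $q$ over a subspace, the function $s\mapsto q(sy)$ is least at $s=1$. Hence $h^Ty=-y^TAy$, which gives the first identity,

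$$p=y^TAy>0. \tag{2.3}$$

The inequality holds because $A$ is positive semidefinite and $Ay\ne0$.

The second identity is Taylor's theorem. If the segment $[x,x+v]$ lies in $U$, then for some $z$ on it,

$$F(x+v)-q(v)=v^T\bigl(H(z)-A\bigr)v. \tag{2.4}$$

## 3. Convergence properties

We first show that enough damping forces acceptance. Global convergence then follows by summing one inequality.

**LEMMA 1.** *If $\lambda^2\ge L$, every trial step at a nonstationary point $x\in S$ has $\rho\ge1$.*

**PROOF.** Let $s$ be the largest number in $[0,1]$ with $[x,x+sy]\subset S$. Since $p>0$, we have $h^Ty<0$, and so $s>0$. On this segment $H\preceq LI\preceq A$. By (2.4) and the convexity of $q$,

$$F(x+sy)\le q(sy)\le F(x)-sp<F(x_0).$$

Thus $x+sy$ is interior to $S$, which forces $s=1$. The display then says that $\rho\ge1$. □

**THEOREM 2** (Theorem 5 of [16]). *Make the assumptions of Section 2.1.*

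(a) *Let $x_{k+1}=x_k+y_k$ for $k\ge0$, where $y_k$ is an LSQR trial step at the nonstationary point $x_k$, with $\eta_k\le\bar\eta$, $\lambda_k\le\Lambda$ and $\rho_k\ge\pi_1$. Then $\{F(x_k)\}$ converges, $\sum_k\|\nabla F(x_k)\|^2<\infty$, and every limit point of $\{x_k\}$ is stationary.*

(b) *For any forcing sequence in $[0,\bar\eta]$, the algorithm either stops at a stationary point or generates such a sequence, with $\Lambda=\max\{\lambda_{\min},E\sqrt L\}$.*

**PROOF.** (a) By (2.3), $F(x_k)$ decreases. It therefore converges, and the iterates remain in $S$. By (2.2) and (2.3),

$$(1-\bar\eta)^2\|h_k\|^2\le\|A_ky_k\|^2\le\|A_k\|\,y_k^TA_ky_k\le\frac{M^2+\Lambda^2}{\pi_1}\bigl(F(x_k)-F(x_{k+1})\bigr). \tag{3.1}$$

The right side is summable, so $h_k\to0$. Since $h$ is continuous on the closed set $S$, it vanishes at every limit point.

(b) Accepted steps keep the iterates in $S$. By Lemma 1, step 3 raises $\lambda$ only when $\lambda<\sqrt L$. It can therefore do so only finitely often at each $x_k$, and never beyond $\Lambda$. □

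## 4. The zero-residual problem

### 4.1 Setting

In this section the algorithm generates an infinite sequence $x_k\to x^*$, where $f(x^*)=0$ and $J(x^*)$ has full column rank. Since

$$H(x^*)=J(x^*)^TJ(x^*),$$

the rank condition is the same as positive definiteness of $\nabla^2F(x^*)$, which is the hypothesis used in [16]. Fix $\sigma>0$ and a closed ball in $U$, centred at $x^*$, on which $J^TJ\succeq\sigma I$. In this ball $A\succeq\sigma I$ for every $\lambda$.

### 4.2 The damping is eventually zero

**LEMMA 3.** *In the setting of Section 4.1, $\lambda_k=0$ for all large $k$.*

**PROOF.** For large $k$, (2.2) shows that every trial step at $x_k$ has $\|y\|\le2\|h_k\|/\sigma$, and this bound tends to $0$. So (2.4) applies with $v=y$, and together with (2.3) it gives

$$1-\rho=\frac{y^T(H(z)-A)y}{p}\le\frac{\|H(z)-J_k^TJ_k\|}{\sigma}. \tag{4.1}$$

Both $x_k$ and $z$ tend to $x^*$, so the right side tends to $0$, uniformly over trial steps. From some iteration on, every trial step therefore has $\rho>\pi_2$. Then $\lambda$ is multiplied by $D$ at each iteration until it is set to $0$, where it stays. □

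### 4.3 Quadratic convergence

**THEOREM 4** (Lemma 9 and Theorem 11 of [16]). *In the setting of Section 4.1, put $e_k=x_k-x^*$. There is a constant $C$ such that, for all large $k$,*

$$\|e_{k+1}\|\le C\bigl(\eta_k+\|e_k\|\bigr)\|e_k\|.$$

*In particular, convergence is superlinear if $\eta_k\to0$, and quadratic if $\eta_k=O(\|\nabla F(x_k)\|)$.*

**PROOF.** Once $\lambda_k=0$, the definition of $t_k$ in (2.1) gives

$$J_k^TJ_k\,e_{k+1}=t_k+J_k^T\bigl(J_ke_k-f(x_k)\bigr).$$

The left side has norm at least $\sigma\|e_{k+1}\|$. As $f$ is $C^2$ and vanishes at $x^*$, we have $J_ke_k-f(x_k)=O(\|e_k\|^2)$ and $h_k=O(\|e_k\|)$. Since $\|t_k\|\le\eta_k\|h_k\|$, the inequality follows. The last assertion uses $h_k=O(\|e_k\|)$ once more. □

## 5. Discussion

### 5.1 Other linear solvers

The algorithm of [16] uses LSQR, but the lemmas there are stated for any vector satisfying (2.1). Their Lemma 2 obtains $p>0$ from a condition, numbered (3.4) there, which is equivalent to $\eta^2\kappa(A)<1$. Here $\kappa$ is the spectral condition number. We now show how far the proof above extends to such steps.

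LSQR entered the estimates only through (2.3). Suppose instead that

$$p\ge\theta\,y^TAy\qquad\text{for a fixed }\theta>0. \tag{5.1}$$

Then $p$ is still positive, the right sides of (3.1) and (4.1) are divided by $\theta$, and nothing else changes. The next lemma is a quantitative form of Lemma 2 of [16].

**LEMMA 5.** *Let $A$ be positive definite, let $\|Ay+h\|\le\eta\|h\|$, and suppose that $\eta\sqrt{\kappa(A)}\le\gamma<1$. Then (5.1) holds with $\theta=(1-\gamma)/(1+\gamma)$.*

**PROOF.** Put $a=A^{-1/2}h$ and $b=A^{-1/2}(Ay+h)$, so that $\|b\|\le\gamma\|a\|$. Then

$$p=\|a\|^2-\|b\|^2\ge(1-\gamma^2)\|a\|^2,\qquad y^TAy=\|b-a\|^2\le(1+\gamma)^2\|a\|^2 .\quad\square$$

This has three consequences for arbitrary steps satisfying (2.1).

(i) Theorems 2 and 4 hold if all trial steps satisfy the hypothesis of Lemma 5 with the same $\gamma$.

(ii) A bounded damping sequence giving global convergence always exists. Take a constant $\lambda>0$ with $\lambda^2\ge L$ and $\bar\eta^2(1+M^2/\lambda^2)<1$. Since $\kappa(A)\le1+M^2/\lambda^2$ on $S$, Lemma 5, Lemma 1 and Theorem 2(a) apply.

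(iii) If $\eta_k\to0$, Theorem 4 needs no condition on the solver. Indeed $\kappa(A)\le\kappa(J^TJ)$ is bounded near $x^*$, so Lemma 5 applies for all large $k$. This covers the superlinear and quadratic results of [16].

### 5.2 The stopping test alone is not enough

Theorem 5 of [16] would be false if read as a statement about all steps satisfying (2.1), even with $\eta_k^2\kappa(A_k)<1$ at every iteration.

**EXAMPLE.** For $x\in\mathbb R^2$ write $u=\|x\|^2$, and let $f(x)=\bigl(x,\tfrac12(u-1)\bigr)\in\mathbb R^3$. With $\lambda=0$,

$$F=\tfrac14(1+u)^2,\qquad h=\tfrac12(1+u)x,\qquad A=I+xx^T,\qquad\kappa(A)=1+u .$$

Put $\varepsilon_k=2^{-k}$ and start with $\|x_0\|^2=3$. Take

$$y_k=-\tfrac12x_k+t_k,\qquad t_k\perp x_k,\qquad\|t_k\|^2=\tfrac14(6+\varepsilon_k).$$

By induction $\|x_k\|^2=2+\varepsilon_k$, and $A_ky_k+h_k=t_k$. Thus (2.1) holds with $\eta_k=\|t_k\|/\|h_k\|$, and

$$\eta_k^2\,\kappa(A_k)=\frac{6+\varepsilon_k}{(2+\varepsilon_k)(3+\varepsilon_k)}<1 .$$

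In particular $\eta_k<1/\sqrt3$. Since $f(x_k)+J_ky_k=(x_{k+1},-\tfrac12)$, we find

$$p_k=\varepsilon_k+\tfrac14\varepsilon_k^2>0,\qquad F(x_k)-F(x_{k+1})=\tfrac34\,p_k .$$

If $\pi_1\le\frac34$, every step is accepted with $\lambda=0$. The set $S$ is a closed disc and $F$ decreases strictly. Yet every limit point has $\|x\|^2=2$, and there $\nabla F=3x\ne0$. So the uniform margin in (i) cannot simply be dropped. For the LSQR steps that Wright and Holt use, (2.3) makes it unnecessary.
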